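\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{An Eyring--Kramers Law for Stochastic Gradient Descent with Momentum and for Its Diffusion Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) needs exponentially many steps to leave a local minimum, and large deviation theory gives only the logarithm of this time. We determine the mean escape time up to a factor $1+o(1)$, in any dimension and for state-dependent non-Gaussian noise, when the optimal escape path is unique and nondegenerate. Momentum leaves the exponent unchanged and multiplies the escape rate by an explicit factor, which can be larger or smaller than one. Learning rates and momentum parameters may vary slowly, and we characterize the schedules that escape almost surely. The same proof gives an Eyring--Kramers law for non-reversible diffusions with no Gibbs structure. In particular, it establishes a formula derived formally by Bouchet and Reygner.
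\end{abstract}

\section{Introduction}
This paper determines how long SGD with momentum stays near a local minimum. Let $f=\E f_\gamma$ be an objective on $\R^d$, and let $\gamma(n)$ be independent copies of $\gamma$. Write $H_\gamma$ for $-\nabla f_\gamma$, possibly multiplied by a fixed positive diagonal matrix. The Heavy Ball Method is
\begin{equation}\label{hb}
\chi_{n+1}=\chi_n+\eta_nH_{\gamma(n)}(\chi_n)+\zeta_n(\chi_n-\chi_{n-1}),\qquad \eta_n=h_n(I-\zeta_n),
\end{equation}
where $\zeta_n$ is a diagonal matrix and $h_n>0$ is the \textit{effective learning rate}. Plain SGD has $\zeta_n=0$. Nesterov's method evaluates $H_{\gamma(n)}$ at $\chi_n+\zeta_n(\chi_n-\chi_{n-1})$ instead of $\chi_n$. Such iterations are often studied through a Stochastic Differential Equation (SDE)
\begin{equation}\label{sde}
dX_t=(\bar H+hb)(X_t)\,dt+\sqrt h\,\sigma(X_t)\,dW_t,
\end{equation}
where $\bar H$ and $\Sigma=\sigma\sigma^T$ are the mean and covariance of $H_\gamma$, and $b$ is a second order correction \cite{LTE,AP}. Lu \cite{Lu} considers approximations of this kind for momentum methods with schedules, and points to the lack of rigorous results on when momentum is effective. On bounded time intervals a fixed momentum contributes only a correction of order $h$ \cite{KS,GLZW}. Near a manifold of minimizers it has no leading order effect even after $h^{-2}$ steps \cite{WMWLL}.

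Transitions between local minima take place on a much longer time scale. Large deviation theory shows that they require $e^{(V+o(1))/h}$ steps, where $V$ is a minimal action \cite{FW,Kifer}; see \cite{AIMM1,AIMM2} for SGD. A fixed momentum does not change $V$, so its effect can only be seen in the prefactor. This effect has been studied heuristically, through Langevin models, in \cite{Xie}.

An asymptotic formula that includes the prefactor is called an Eyring--Kramers law. Such laws are known for reversible diffusions \cite{BEGK}, and for non-reversible diffusions and random walks with an explicit Gibbs invariant measure \cite{LMS,LPM,LeeSeo,LS}. SGD has no such measure. For general diffusions, Bouchet and Reygner \cite{BR1} derived a formula by formal asymptotics, assuming that the quasipotential is smooth. A rigorous non-Gibbsian result for non-characteristic boundaries, under a smooth decomposition of the drift, is given in \cite{LPMN}. Smoothness can fail at the saddle point, however, and not only in exceptional cases \cite{MS}.

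Theorem \ref{main} is an Eyring--Kramers law for both \eqref{hb} and \eqref{sde}. It requires no reversibility, no invariant measure, no density for the noise and no smoothness of the quasipotential. We know of no earlier proof in this generality for either process. For constant scalar momentum it gives
\begin{equation}\label{ratio}
\lim_{h\to0}\frac{\text{mean escape time with momentum }\zeta}{\text{mean escape time of plain SGD}}
=\exp\Bigl(-\frac{\zeta}{1-\zeta}\int_\R\dot p_t\cdot\dot\phi_t\,dt\Bigr),
\end{equation}
where $\phi$ is the optimal escape path and $p$ is its conjugate variable.

The proof borrows three devices from asymptotic analysis. They are the error function ansatz near a separatrix \cite{ML}, Gaussian beams governed by a Riccati equation (\cite{Ralston}, and \cite{BR2,GSV} for large deviation prefactors), and a collective coordinate for the time at which the transition occurs \cite{GS}. We turn the first two into sub- and supermartingales and use the third to count escapes. Only the backward equation is used, and its phase is always smooth at the saddle.

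Section \ref{secprelim} fixes notation and assumptions, and Section \ref{secmain} states the result. The SGD case is proven in Section \ref{secsgd} and the SDE case in Section \ref{secsde}. Section \ref{secex} determines the sign in \eqref{ratio} for a class of examples and examines the nondegeneracy assumption.

\section{Preliminaries}\label{secprelim}
We write $B_r(x)$ for an open ball and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line and never depend on $h$. All estimates are for sufficiently small $h$.

\subsection{Paths and Action}
The \textit{Hamiltonians} of \eqref{hb} and \eqref{sde} are, respectively,
$$
\cH(x,p)=\log\E\,e^{p\cdot H_\gamma(x)}\qquad\text{and}\qquad \cH(x,p)=p\cdot\bar H(x)+\tfrac12p^T\Sigma(x)p .
$$
Each is convex in $p$, with $\cH(x,0)=0$, $\cH_p(x,0)=\bar H(x)$ and $\cH_{pp}(x,0)=\Sigma(x)$. We study exit from a bounded open set $D$, so we may cut off all coefficients outside a neighborhood of $\bar D$. Under (A1) below, $\cH$ and its derivatives are then bounded when $p$ is bounded.

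Let $L(x,u)=\sup_p\{p\cdot u-\cH(x,p)\}$. The \textit{action} of a path is $\cI(\psi)=\int L(\psi,\dot\psi)\,dt$, and is infinite if $\psi$ is not locally absolutely continuous. On a compact interval we have the standard dual formula
\begin{equation}\label{dual}
\cI(\psi)=\sup_{p\text{ a step function}}\Bigl\{\int p\cdot d\psi-\int\cH(\psi,p)\,dt\Bigr\},
\end{equation}
so $\cI$ is lower semicontinuous. Since $L(x,u)\ge j|u|-C_j$ for every $j$, paths of bounded action are uniformly equicontinuous. The paths of zero action are the solutions of $\dot\psi=\bar H(\psi)$, which we call \textit{flow lines}.

\subsection{Hamilton's Equations}
Hamilton's equations and their linearization along a solution are
\begin{align}
\dot\phi&=\cH_p(\phi,p),&\dot p&=-\cH_x(\phi,p),\label{ham}\\
\dot z&=A_tz+\Sigma_t\pi,&\dot\pi&=-G_tz-A_t^T\pi,\label{lin}
\end{align}
where $A_t=(\partial_{p_i}\partial_{x_j}\cH)_{ij}$, $\Sigma_t=\cH_{pp}$ and $G_t=\cH_{xx}$ are evaluated at $(\phi_t,p_t)$. The \textit{symplectic product} $z\cdot\pi'-\pi\cdot z'$ of two solutions of \eqref{lin} is constant in time.

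We use the smooth stable manifold theorem and the following consequence of the theory of exponential dichotomies \cite{Coppel}. Suppose that the coefficient of a linear system tends to a hyperbolic matrix as $t\to-\infty$. Then the solutions that are bounded at $-\infty$ decay exponentially, and the space of their values converges to the unstable subspace of that matrix. The values of any complementary space of solutions converge to the stable subspace. The symmetric statement holds at $+\infty$.

\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] In \eqref{hb}, $H_\gamma$ is smooth, and it and each of its derivatives are locally bounded uniformly in $\gamma$. The entries of $\zeta_n$ lie in $[0,\bar\zeta]$ for a fixed $\bar\zeta<1$, and
$$|h_{n+1}-h_n|+|\zeta_{n+1}-\zeta_n|\le h_n^8 .$$
In \eqref{sde}, the coefficients $\bar H,b,\sigma$ are smooth and $h$ is constant.

\item[(A2)] $\bar H$ has exactly two zeros $a,s$ in $\bar D$, both in $D$. There is a smooth $f$ with $\nabla f\cdot\bar H\le-c(|\nabla f|^2+|\bar H|^2)$ on $\bar D$. All eigenvalues of $\nabla\bar H(a)$ and $\nabla\bar H(s)$ have negative real part, except for one simple eigenvalue $\lambda>0$ of $\nabla \bar H(s)$. Its left eigenvector $e$ satisfies $e^T\Sigma(s)e>0$. Of the two flow lines leaving $s$, one stays in $D$ and tends to $a$, and the other leaves $\bar D$.

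\item[(A3)] Let $\cP$ be the set of paths in $\bar D$ that tend to $a$ as $t\to-\infty$ and either tend to $s$ as $t\to+\infty$ or end on $\partial D$ at a finite time. There is a solution $(\phi,p)$ of \eqref{ham} from $(a,0)$ to $(s,0)$, with $\phi$ in $D$, such that
\begin{enumerate}
\item[(i)] the minimizers of $\cI$ over $\cP$ are exactly the time shifts of $\phi$;
\item[(ii)] the only bounded solutions of \eqref{lin} on $\R$ are the multiples of $(\dot\phi,\dot p)$.
\end{enumerate}
\end{enumerate}
Assumption (A1) covers smooth finite sums with any fixed batch size. It allows constant schedules, and schedules such as $h_n=c/\log(n+n_0)$ with $n_0$ large. For SGD, the function $f$ in (A2) is the objective, $a$ is a nondegenerate local minimum and $s$ is a saddle of index one. A typical $D$ is a large ball with small balls around the other critical points removed. The proofs do not need $\bar H$ to be a gradient. Assumption (A3) is the usual hypothesis of Laplace's method, posed on path space. We return to it in Section \ref{secex}.

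\section{Main Theorem}\label{secmain}
Since $\cH=0$ along $(\phi,p)$, the minimal action is $V=\int_\R p\cdot\dot\phi\,dt$. Let $E^\pm$ be the $d$-dimensional space of solutions of \eqref{lin} that are bounded at $\pm\infty$. Choose bases $(z_i^\pm,\pi_i^\pm)_{i\le d}$ whose first element is $(\dot\phi,\dot p)$. Let $Z^\pm,P^\pm$ be the matrices with columns $z_i^\pm,\pi_i^\pm$, and put
$$
\Omega=(z_i^+\cdot\pi_j^--\pi_i^+\cdot z_j^-)_{2\le i,j\le d},
$$
$$
\alpha_-=\lim_{t\to-\infty}|\det P_t^-|\,e^{\int_0^t\tr A},\qquad
\alpha_+=\lim_{t\to+\infty}\frac{|\det Z_t^+|\,e^{-\int_0^t\tr A}}{p_t^T\Sigma_tp_t}.
$$
With $\det\Omega=1$ when $d=1$, define
\begin{equation}\label{kappa}
\kappa=\frac1{2\pi}\sqrt{\frac{2\lambda\,\alpha_-\alpha_+}{|\det\Omega|}}.
\end{equation}
This does not depend on the bases. Lemma \ref{riccati} shows that the limits exist and that $0<\kappa<\infty$.

\begin{theorem}\label{main}
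Assume (A1), (A2) and (A3). Let $x$ be a point whose flow line stays in $D$ and tends to $a$.

\textbf{SGD case.} Let $\chi_0=\chi_{-1}=x$ and $\tau=\min\{n:\chi_n\notin D\}$. Put $\Theta_n=\zeta_n(I-\zeta_n)^{-1}$ for the Heavy Ball Method, $\Theta_n=\zeta_n^2(I-\zeta_n)^{-1}$ for Nesterov's method, and
$$
\varrho_n=\kappa\,h_n\exp\Bigl(-\frac V{h_n}+\int_\R\dot p\cdot\bigl(\Theta_n+\tfrac12I\bigr)\dot\phi\,dt\Bigr).
$$
Then, uniformly over schedules as $\sup_nh_n\to0$,
\begin{equation}\label{law}
\sup_n\Bigl|\PP(\tau>n)-\exp\Bigl(-\sum_{k<n}\varrho_k\Bigr)\Bigr|\to0 .
\end{equation}
For constant schedules, $\E\tau=(1+o(1))/\varrho_0$. If $\sup_n h_n$ is small enough, then
\begin{equation}\label{criterion}
\PP(\tau<\infty)=1\quad\Longleftrightarrow\quad\sum_nh_ne^{-V/h_n}=\infty .
\end{equation}

\textbf{SDE case.} Let $X_0=x$, and let $\tau_D$ be the exit time of \eqref{sde} from $D$. As $h\to0$,
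$$
\E\tau_D=\frac{1+o(1)}\kappa\exp\Bigl(\frac Vh-\int_\R p\cdot b(\phi)\,dt\Bigr),
$$
and $\tau_D/\E\tau_D$ converges in law to a standard exponential variable.

In each case, $\phi,p,V,\kappa$ are computed from the Hamiltonian of that process.
\end{theorem}

\begin{remark}
In the SGD case $\phi,p,V,\kappa$ do not depend on the momentum, which gives \eqref{ratio}. Criterion \eqref{criterion} also decides the critical schedules. For large $n_0$ and $\ell_n=\log(n+n_0)$, the schedule $h_n=V/\ell_n$ escapes almost surely. For every $\eps>0$, the schedule $h_n=V/(\ell_n+\eps\log\ell_n)$ is trapped forever with positive probability.
\end{remark}

\section{SGD Escape Law}\label{secsgd}
We first work with constant parameters, in a class of processes that contains both \eqref{hb} and \eqref{sde}. Fix a smooth function $\cH_1(x,p)$ with $\cH_1(x,0)=0$ which, like $\cH$, is bounded together with its derivatives when $p$ is bounded.

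\begin{definition}
An \textit{admissible process} with parameters $(h,\zeta,\Theta)$ consists of a filtration $(\mathcal F_n)$, adapted sequences $Y_n,m_n$, a stopping time $\tau\ge1$, and a continuous process $X$ whose restriction to $[0,nh]$ is $\mathcal F_n$-measurable. With $\xi_n=(Y_{n+1}-Y_n)/h$ and $\E_n=\E[\,\cdot\,|\mathcal F_n]$, we require the following.
\begin{enumerate}
\item[(M1)] $|X_{nh}-Y_n|\le Ch$, and $\E_ne^{j\Xi_n}\le C_j$ for every $j$, where
$$\Xi_n=|\xi_n|+h^{-1}\sup_{nh\le t\le(n+1)h}|X_t-Y_n|.$$
\item[(M2)] As functions of $p$, in the $C^2$ norm on each bounded set,
$$\E_ne^{p\cdot\xi_n}=e^{\cH(Y_n,p)}\bigl[1+h\cH_1(Y_n,p)-h\,\Theta m_n\cdot\cH_x(Y_n,p)\bigr]+\cO(h^2).$$
\item[(M3)] $|m_n|+|\Theta|\le C$, and $\zeta$ is diagonal with entries in $[0,\bar\zeta]$. Either $\Theta=0$, or $m_{n+1}=\zeta m_n+(I-\zeta)\xi_n+\cO(h)$.
\item[(M4)] $X_{nh}\in D$ for $n<\tau$. If $\tau<\infty$, then $X$ meets $D^c$ during $[(\tau-1)h,\tau h]$.
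\end{enumerate}
Its \textit{rate} is
\begin{equation}\label{rate}
\varrho=\kappa h\exp\Bigl(-\frac Vh+\int_\R J_t\,dt\Bigr),\qquad J_t=\cH_1(\phi_t,p_t)+\dot p_t\cdot(\Theta+\tfrac12I)\dot\phi_t .
\end{equation}
\end{definition}

All estimates below are uniform over admissible processes with given constants. They therefore also hold conditionally, for the process restarted at a stopping time before $\tau$. Throughout,
$$N=\lceil h^{-5}\rceil,\qquad N'=\lceil h^{-3/2}\rceil,$$
and an event is \textit{negligible} if its probability is $o(e^{-C/h})$ for every $C$.

Figure \ref{fig} shows the order of the argument. Lemma \ref{apriori} shows that almost every escape follows $\phi$. Lemma \ref{beam} gives the probability of following $\phi$ to a point near $s$, and Lemma \ref{saddle} gives the probability of escaping from there. Lemma \ref{weights} combines the two.

\begin{figure}[H]
\centering
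\begin{tikzpicture}[box/.style={draw,minimum width=2.2cm,minimum height=.7cm},arr/.style={thick,->,>=stealth}]
\node[box] (a) at (0,0) {Lemmas \ref{coord}--\ref{ld}};
\node[box] (b) at (4,0) {Lemma \ref{riccati}};
\node[box] (c) at (0,-1.2) {Lemma \ref{saddle}};
\node[box] (d) at (4,-1.2) {Lemma \ref{beam}};
\node[box] (e) at (0,-2.4) {Lemma \ref{apriori}};
\node[box] (f) at (4,-2.4) {Lemma \ref{weights}};
\node[box] (g) at (2,-3.6) {Theorem \ref{main}};
\draw[arr] (a)--(b); \draw[arr] (a)--(c); \draw[arr] (b)--(d);
\draw[arr] (c)--(e); \draw[arr] (c)--(f); \draw[arr] (d)--(f);
\draw[arr] (e)--(g); \draw[arr] (f)--(g);
\end{tikzpicture}
\caption{Dependencies in the proof of Theorem \ref{main}}\label{fig}
\end{figure}

Normalize $e$ so that $e^T\Sigma(s)e=2\lambda$, and so that $e\cdot(x-s)>0$ near $s$ on the flow line that leaves $\bar D$.

\begin{lemma}\label{coord}
There is a smooth compactly supported $U$ with $U(s)=0$ and $\nabla U(s)=e$ such that the local stable manifold of $(s,0)$ for \eqref{ham} is the graph $p=-U\nabla U$. For $x$ near $s$, the orbit in this graph starting above $x$ has action $U(x)^2/2$, and
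\begin{gather}
\cH(x,-U\nabla U)=0,\qquad \nabla U\cdot\bar H=(\lambda+\cO(|x-s|))U,\label{eik}\\
\nabla U\cdot\cH_p(x,-U\nabla U)=-(\lambda+\cO(|x-s|))U.\label{udot}
\end{gather}
For large $S$, the function $U_t=U(\phi_t)$ satisfies $U_S<0<\dot U_S$, and
\begin{equation}\label{inj}
|\phi_t-\phi_S|\ge c_S\min(1,S-t)\qquad(t\le S).
\end{equation}
\end{lemma}
\begin{proof}
At $(s,0)$ the linearized system is $\dot z=\nabla\bar H(s)z+\Sigma(s)\pi$, $\dot\pi=-\nabla\bar H(s)^T\pi$. The subspace $\pi=-ee^Tz$ is invariant. On it $e\cdot\dot z=-\lambda\,e\cdot z$, and the remaining eigenvalues are the stable ones of $\nabla\bar H(s)$. It is therefore the stable subspace, and the stable manifold is locally a graph over $x$.

Both $\cH$ and the symplectic form vanish on this manifold, since they are conserved and tend to zero. So the graph is $p=-\nabla\tilde V$, with $\tilde V(s)=0$ and $\nabla^2\tilde V(s)=ee^T$, and the action from $x$ is $\int p\cdot dx=\tilde V(x)$. The graph contains $\mathcal W\times\{0\}$, where $\mathcal W$ is the stable hypersurface of $s$ for $\bar H$. Hence $\tilde V$ and $\nabla\tilde V$ vanish on $\mathcal W$. By Taylor's formula, $\tilde V$ is the square of a defining function of $\mathcal W$ times a smooth positive function. This gives $\tilde V=U^2/2$.

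The functions $\nabla U\cdot\bar H$ and $\nabla U\cdot\cH_p(x,-U\nabla U)$ vanish on the invariant set $\mathcal W$, and their gradients at $s$ are $\lambda e$ and $-\lambda e$. This proves \eqref{eik} and \eqref{udot}.

The set $\{p=0\}$ is invariant and no flow line leaves $a$, so $p_t\ne0$ for all $t$. Thus $U_S\ne0$ for large $S$. If $U_S>0$, the flow line from $\phi_S$ follows the outgoing flow line of $s$ and leaves $\bar D$. This gives a path in $\cP$ of action $V-U_S^2/2<V$, which is impossible. Hence $U_S<0$, and $\dot U_S>0$ by \eqref{udot}. Finally, if $\phi_t=\phi_S$ with $t<S$, removing the loop would lower the action. Since also $\dot\phi_S\neq0$ and $\phi_S\ne a$, we obtain \eqref{inj}.
\end{proof}

Let $\cP_r$ be the set of paths $\psi:[0,T]\to\bar D$, with $T$ arbitrary, from $\bar B_r(a)$ to $\bar B_r(s)\cup\partial D$. We set $\psi_t=\psi_0$ for $t<0$ when comparing paths.

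\begin{lemma}\label{paths}
The following hold.
\begin{enumerate}
\item For $r>0$ there is $T(r)$ such that every path of duration $T(r)$ in $\bar D\setminus(B_r(a)\cup B_r(s))$ has action at least $V+1$.
\item For small $\delta$ there is $r(\delta)\in(0,\delta)$ such that the action of paths from $\bar B_{r(\delta)}(a)$ to $\partial B_\delta(a)$ is bounded away from zero.
\item $V_r:=\inf_{\cP_r}\cI$ tends to $V$ as $r\to0$. Given $\delta$ and $S$, if $r$ is small and $\psi\in\cP_r$ has $\cI(\psi)\le V+r$, then there is $t_0\le T-S-1$ with $|\psi_t-\phi_{t-t_0}|<\delta$ for all $t\le t_0+S+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For bounded $p$ we have $\cH\le p\cdot\bar H+C|p|^2$. Take $p=c_0\nabla f$ with $c_0$ small in the definition of $L$. By (A2), every path in $\bar D$ on $[t_1,t_2]$ satisfies
$$
\cI(\psi)\ge c_0\bigl(f(\psi_{t_2})-f(\psi_{t_1})\bigr)+c\int_{t_1}^{t_2}|\bar H(\psi)|^2dt .
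$$
This proves part 1. It also proves part 2, because the attracting point $a$ is a strict local minimum of $f$. Together with uniform continuity, it shows that a path of finite action on a half-line tends to $a$ or to $s$.

For part 3, note that $V_r$ increases to some $V'\le V$. Take $r_j\to0$ and $\psi^j\in\cP_{r_j}$ with $\cI(\psi^j)\to V'$. Shift time so that $\psi^j$ first meets $\bar B_{\delta_0}(s)\cup\partial D$ at time $0$, where $\delta_0$ is small and fixed. Along a subsequence the time intervals converge, and $\psi^j$ converges locally uniformly to a path $\psi$ with $\cI(\psi)\le V'$. The left end of $\psi$ is $a$.

Suppose that $\psi$ also tends to $a$ at $+\infty$. Then $\psi^j(t_j)\to a$ for some $t_j>0$. The action of $\psi^j$ after $t_j$ is at least $V'-o(1)$, and by part 2 its action before $t_j$ is at least $c$. This is a contradiction.

So $\psi$, extended by the constants $a$ or $s$ if necessary, belongs to $\cP$. By (A3), $V'=V$ and $\psi$ is a shift of $\phi$. Its interval is unbounded above, since $\phi$ is not eventually constant. By lower semicontinuity, the action of $\psi^j$ before time $-T'$ is as small as we wish when $T'$ and then $j$ are large. By part 2 this piece stays close to $a$. The convergence is therefore uniform on every half-line $(-\infty,T']$. This applies to any sequence with $\cI(\psi^j)\le V+r_j$, and the claim follows.
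\end{proof}

The next lemma is the usual large deviation upper bound, proven as in \cite{DEW}.

\begin{lemma}\label{ld}
Fix $T$, and let $\mathcal A_h$ be events for admissible processes with $h\to0$. Consider the uniform limits on $[0,T]$ of sample paths $X$ from $\mathcal A_h$ along which $\max_{n\le T/h}h\Xi_n\to0$. If all such limits have action at least $\alpha$, then $\PP(\mathcal A_h)\le e^{-(\alpha-o(1))/h}$.
\end{lemma}
\begin{proof}
By (M1), for all $j,\delta,\eps$,
$$\PP\Bigl(h\sum_{n\le i\le n+\delta/h}\Xi_i>\eps\Bigr)\le C_j^{1+\delta/h}e^{-j\eps/h}.$$
Hence $X$ is exponentially tight, and $\max h\Xi_n\to0$ outside a negligible event. For a step function $p$, (M2) shows that
$$\exp\sum_{i<n}\bigl[p_{ih}\cdot\xi_i-\cH(Y_i,p_{ih})-Ch\bigr]$$
is a supermartingale. Chebyshev's inequality and \eqref{dual} then give, for every continuous $\psi$,
$$\lim_{\eps\to0}\limsup_{h\to0}h\log\PP(\|X-\psi\|_\infty<\eps)\le-\cI(\psi).$$
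A path that is not one of the limits in the statement has a neighborhood that eventually contains none of the relevant sample paths. Covering a compact set by finitely many neighborhoods of these two kinds completes the proof.
\end{proof}

We record two consequences. Each fails with probability at most $e^{-c/h}$.
\begin{enumerate}
\item[(F)] For fixed $T$ and $\delta$, the process stays within $\delta$ of the flow line from $X_0$ during $[0,T]$.
\item[(T)] If $\delta$ is small and $Y_0\in B_{r(\delta)}(a)$, then $X$ and $Y$ stay in $B_{2\delta}(a)$ for $20N$ steps.
\end{enumerate}
The first follows from Lemma \ref{ld} and compactness. For the second, sum over the possible times of the last visit to $B_{r(\delta)}(a)$ before failure. Apply Lemma \ref{ld} from each such time, using parts 1 and 2 of Lemma \ref{paths}.

\begin{lemma}\label{saddle}
There are $\rho,r_0,c,K>0$ with the following property. If $Y_0\in B_\rho(s)$, then each of the events
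$$\{\tau\le2N\},\qquad\{\tau\le2N,\ Y_n\notin B_{r_0}(a)\text{ for all }n<\tau\}$$
has probability between
$$
\Phi\Bigl(\frac{U(Y_0)-Kh}{\sqrt h}\Bigr)-e^{-c/h}\qquad\text{and}\qquad\Phi\Bigl(\frac{U(Y_0)+Kh}{\sqrt h}\Bigr)+e^{-c/h}.
$$
Moreover, for each $r>0$, with probability $1-o(1)$ the process exits or visits $B_r(a)$ within $h^{-3}/2$ steps.
\end{lemma}
\begin{proof}
Fix a small $R$, and let $\nu$ be the first $n$ with $Y_n\notin B_R(s)$. Below, $U$ and $\nabla U$ are evaluated at $Y_n$ with $n<\nu$.

\textit{1. Time spent near $s$.} By (M1), (M2) and \eqref{eik},
$$\E_nU(Y_{n+1})^2-U^2\ge\lambda hU^2-Ch^2|U|+\lambda h^2\ge\lambda h^2/2 .$$
Hence $\E\nu\le Ch^{-2}$. By repeated use of Markov's inequality, $\{\nu>N\}$ is negligible.

\textit{2. Barriers.} Let $F_\pm(x)=\Phi((U(x)\pm Kh)/\sqrt h)$, $u=U\pm Kh$ and $\Delta=(U(Y_{n+1})-U)/h$. Then
$$
F_\pm(Y_{n+1})-F_\pm(Y_n)=\sqrt{\frac h{2\pi}}\,e^{-u^2/2h}\int_0^\Delta e^{-uy-hy^2/2}\,dy .
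$$
We have $|\Delta|\le C|\xi_n|$ and $|\Delta-\nabla U\cdot\xi_n|\le Ch|\xi_n|^2$. So the conditional mean of the integral is $g(u)+\cO(h)$, where
$$
g(u)=\E_n\int_0^{\nabla U\cdot\xi_n}e^{-uy}\,dy=\frac{1-\E_ne^{-u\nabla U\cdot\xi_n}}u .
$$
By (M2), $\E_ne^{p\cdot\xi_n}=e^{\cH(Y_n,p)}+\cO(h|p|)$. Thus \eqref{eik} gives $g(U)=\cO(h)$, also when $U=0$. For small $u$,
$$g'(u)=-\tfrac12\E_n(\nabla U\cdot\xi_n)^2+\cO(|u|)\le-\lambda/2 .$$
The implied constants do not depend on $K$ when $Kh\le1$. For large $K$, therefore, $F_+(Y_{n\wedge\nu})$ is a supermartingale and $F_-(Y_{n\wedge\nu})$ is a submartingale.

\textit{3. Location of $Y_\nu$.} The two flow lines leaving $s$ cross $\partial B_R(s)$ transversally, at points $x_\pm$ with $\pm U(x_\pm)>0$. Fix a small $\delta$. For small $\rho$, consider paths in $\bar B_R(s)$ that go from $\bar B_\rho(s)$ to a point of $\partial B_R(s)$ at distance at least $\delta$ from both $x_\pm$. Their action is bounded away from zero. Otherwise a limit of such paths, aligned at their final time, would be a third flow line leaving $s$.

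Sum over the possible times $\ell$ of the last visit to $B_\rho(s)$ before $\nu$, using $\sum_\ell\PP(\ell<\nu)\le Ch^{-2}$. Lemma \ref{ld} and part 1 of Lemma \ref{paths} show that $Y_\nu\in B_\delta(x_+)\cup B_\delta(x_-)$, except with probability $e^{-c/h}$. The event $\{\tau\le\nu\}$ requires a step with $h\Xi_n\ge c$ and is negligible.

\textit{4. Conclusion.} From $B_\delta(x_+)$, by (F), the process exits in $\cO(1/h)$ steps and avoids a fixed ball $B_{r_0}(a)$. From $B_\delta(x_-)$, by (F) and (T), it does not exit within $2N$ steps. Both events in the statement thus have probability $\PP(Y_\nu\in B_\delta(x_+))+\cO(e^{-c/h})$. The same expression equals $\E F_\pm(Y_\nu)$, and optional stopping gives the bounds. The last assertion follows from steps 1 and 3 and (F).
\end{proof}

For a fixed large $S$, write $t_n^k=S+(n-k)h$. We call the exit \textit{$\delta'$-regular} if there is $k\in[\tau-N,\tau)$ such that
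$$|Y_n-\phi(t_n^k)|\le\delta'\qquad\text{for }k-2N'\le n\le k .$$

\begin{lemma}\label{apriori}
Given large $S$ and small $r,\delta'$, there is $c>0$ such that, from every starting point in $D$,
\begin{align}
\PP(\tau>n,\ Y_n\notin B_r(a))&\le e^{-c/h}\qquad(n\ge N),\label{near}\\
\PP(\tau=5N,\text{ and the exit is not $\delta'$-regular})&\le e^{-(V+c)/h}.\label{irreg}
\end{align}
\end{lemma}
\begin{proof}
Fix $r'>0$. By Lemma \ref{ld} and part 1 of Lemma \ref{paths}, with probability $1-o(1)$ the process exits or reaches $B_{r'}(a)\cup B_\rho(s)$ in $\cO(1/h)$ steps. By Lemma \ref{saddle}, it therefore exits or reaches $B_{r'}(a)$ within $h^{-3}$ steps with probability at least $1/2$. By iteration, surviving a given block of $N-1$ steps without a visit to $B_{r'}(a)$ is negligible. Together with (T), this proves \eqref{near}.

For \eqref{irreg}, we may now assume that the last visit to $B_{r'}(a)$ before $\tau$ occurs at a time $\ell\in[4N,5N)$. Fix $\ell$. Let $\mathcal A$ be the event that, after $\ell$, the process reaches $B_{r'}(s)$ or exits before it returns to $B_{r'}(a)$. Apply Lemmas \ref{paths} and \ref{ld} from time $\ell$, with horizon $T(r')+1$ and $r'$ small. They give two conditional bounds.

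First, $\mathcal A$ has probability at most $e^{-(V_{r'}-o(1))/h}$. Second, outside a part of $\mathcal A$ of probability $e^{-(V+r'-o(1))/h}$, there is $k\in(\ell,\tau)$ with
$$|Y_{\max(n,\ell)}-\phi(t_n^k)|\le\delta'/2\qquad\text{for all }n\le k.$$
In this case, if $r'\le\delta'/4$, the exit is regular unless $|Y_n-a|>\delta'/4$ for some $n\in[\ell-2N',\ell]$. The intersection of that event with $\{\tau>\ell\}$ is $\mathcal F_\ell$-measurable. By \eqref{near} its probability is at most $e^{-c'/h}$, where $c'$ does not depend on $r'$. Choose $r'$ so that $V_{r'}+c'>V$, and sum over $\ell$.
\end{proof}

We next construct approximate solutions of the backward equation along $\phi$.

\begin{lemma}\label{riccati}
For large $S$, the Riccati equation
\begin{equation}\label{ric}
\dot Q=G-A^TQ-QA+Q\Sigma Q,\qquad Q_S=\bigl[\nabla^2(U^2/2)+\nabla U\nabla U^T\bigr](\phi_S),
\end{equation}
has a solution on $(-\infty,S]$, which tends to $0$ exponentially as $t\to-\infty$. The constant $\kappa$ is finite and positive, and
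\begin{equation}\label{kS}
\kappa_S:=\frac{\dot U_S}{2\pi|U_S|}\exp\Bigl(-\frac12\int_{-\infty}^S\tr(\Sigma_tQ_t)\,dt\Bigr)\longrightarrow\kappa\qquad(S\to\infty).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the space of solutions of \eqref{lin} with $\pi_S=-Q_Sz_S$. By Lemma \ref{coord}, $E^+$ is described at time $S$ by $\pi=-\nabla^2(U^2/2)z$.

\textit{1. $\Lambda\cap E^-=\{0\}$.} An element of $E^-$ has zero symplectic product with $(\dot\phi,\dot p)$, since both decay at $-\infty$. For an element of $\Lambda$, this product equals $(\nabla U\cdot z_S)\dot U_S$. An element of the intersection therefore has $\nabla U\cdot z_S=0$, and so lies in $E^+$. By (A3) it is a multiple of $(\dot\phi,\dot p)$. The multiple is zero because $\dot U_S\ne0$.

\textit{2. Second variation.} Let $y$ be bounded with compact support in $(-\infty,S]$. Let $z^y$ solve $\dot z=Az+\Sigma y$ and vanish near $-\infty$. Consider the path that agrees with $\phi$ near $-\infty$, solves $\dot\psi=\cH_p(\psi,p+\eps y)$ until time $S$, and then follows the stable manifold to $s$. Before time $S$,
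$$L(\psi,\dot\psi)=p\cdot\dot\psi-\cH(\psi,p)+\tfrac12\eps^2y^T\Sigma y+\cO(\eps^3).$$
After integration by parts, its total action is
$$
V+\frac{\eps^2}2\Bigl[\int_{-\infty}^S\bigl(y^T\Sigma y-(z^y)^TGz^y\bigr)dt+(z^y_S)^T\nabla^2(U^2/2)z^y_S\Bigr]+\cO(\eps^3).
$$
By minimality, the bracket is nonnegative. So is the quadratic form $\mathcal Q(y)$ obtained from it by replacing $\nabla^2(U^2/2)$ with $Q_S$.

\textit{3. Existence and decay.} Suppose that $(z,\pi)\in\Lambda$ has $z_{t_0}=0$ for some $t_0<S$. Put $y_0=\pi\mathbf 1_{[t_0,S]}$. Let $\tilde\pi$ equal $\pi$ on $[t_0,S]$ and solve $\dot{\tilde\pi}=-A^T\tilde\pi$ before $t_0$. Differentiating $\tilde\pi\cdot z^y$ gives, for the bilinear form of $\mathcal Q$,
$$\mathcal Q(y_0,y)=-\int_{-\infty}^{t_0}\tilde\pi^T\Sigma y\,dt .$$
In particular $\mathcal Q(y_0)=0$. Since $\mathcal Q\ge0$, we have $\mathcal Q(y_0,y)=0$ for all $y$, so $\Sigma\tilde\pi=0$ before $t_0$. Thus $(0,\tilde\pi)$ solves \eqref{lin} there. It decays at $-\infty$, and step 1 gives $(z,\pi)=0$.

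Hence $\Lambda$ is a graph $\pi=-Q_tz$ at every $t\le S$, and $Q$ solves \eqref{ric}. Since $\Lambda$ is complementary to $E^-$, it converges to the stable subspace $\{\pi=0\}$ at $(a,0)$. So $Q_t\to0$. The convergence is exponential by \eqref{ric}, because $A_t$ tends to a stable matrix and $G_t=\cO(|p_t|)$.

\textit{4. The determinant.} The matrix $M=P^-+QZ^-$ is invertible by step 1, and it satisfies $\dot M=(Q\Sigma-A^T)M$. As $t\to-\infty$, $E^-$ converges to a complement of $\{\pi=0\}$, so $\det M/\det P^-\to1$. Therefore $\alpha_-$ exists in $(0,\infty)$, and
\begin{equation}\label{det}
\exp\Bigl(-\int_{-\infty}^S\tr(\Sigma Q)\Bigr)=\frac{\alpha_-\,e^{-\int_0^S\tr A}}{|\det M_S|}.
\end{equation}
The symplectic product vanishes within $E^-$ and within $E^+$. At time $S$, this gives
$$
(Z^+)^TM=\begin{pmatrix}0&0\\0&\Omega\end{pmatrix}+\bigl((Z^+)^T\nabla U\bigr)\bigl((Z^-)^T\nabla U\bigr)^T .
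$$
The right side has determinant $\dot U_S^2\det\Omega$. Hence $\det\Omega\ne0$, and
$$
(2\pi\kappa_S)^2=\frac{\alpha_-}{|\det\Omega|}\cdot\frac{|\det Z_S^+|\,e^{-\int_0^S\tr A}}{U_S^2}.
$$
The logarithmic derivative of the last factor is $-\tr(\Sigma_S\nabla^2(U^2/2))-2\dot U_S/U_S$. By \eqref{udot} and $e^T\Sigma(s)e=2\lambda$, this is $\cO(|\phi_S-s|)$, which is integrable. So the factor has a finite positive limit. Finally, $p_S^T\Sigma_Sp_S/U_S^2\to2\lambda$, which proves \eqref{kS}.
\end{proof}

Fix $S$. Constants may now depend on $S$, with the exception of those in Lemma \ref{saddle}. Let $\Gamma(t',t)$ be the propagator of $\dot z=(A-\Sigma Q)z$. Choose $c_1>0$ so small that $|\Gamma(t',t)|\le Ce^{-c_1(t'-t)}$ for $t\le t'\le S$, and that $\phi-a$, $p$, $Q$ and their derivatives are $\cO(e^{c_1t})$. We use two weights, $w_t=e^{c_1(t-S)}$ and $w_t=1$. For either weight, put
$$
R_t=\Gamma(S,t)^T\Gamma(S,t)+\int_t^Sw_{t'}\Gamma(t',t)^T\Gamma(t',t)\,dt' .
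$$
Then $R_S=I$, $cw_tI\preceq R_t\preceq Cw_tI$, and
\begin{equation}\label{lyap}
\dot R+(A-\Sigma Q)^TR+R(A-\Sigma Q)=-wI .
\end{equation}
Let $x\mapsto[x]$ be a bounded smooth map with bounded derivatives, such that $[x]=x$ for $|x|\le1$ and $|[x]|\ge1$ otherwise. With $z=[x-\phi_t]$ and $\eps\in[-1,1]$, define
\begin{align*}
\Psi(t,x)&=-\int_t^\infty p\cdot\dot\phi+p_t\cdot z-\tfrac12z^T(Q_t-\eps R_t)z,\\
u^{\eps,w}(t,x,m)&=\exp\Bigl(\frac{\Psi(t,x)}h+\int_t^S\bigl(J-\tfrac12\tr(\Sigma Q)+K_1\eps w\bigr)+h\,\dot p_t\cdot\Theta(I-\zeta)^{-1}m\Bigr).
\end{align*}
The last term accounts for the memory of the momentum.

\begin{lemma}\label{beam}
There are $K_1,\eps_0>0$ such that, if $0<|\eps|\le\eps_0$, $h\le\eps^2$, $t\le S-h$ and $|Y_n-\phi_t|\le\eps^2$, then
$$
\eps\,\bigl[\E_nu^{\eps,w}(t+h,Y_{n+1},m_{n+1})-u^{\eps,w}(t,Y_n,m_n)\bigr]\le0 .
$$
\end{lemma}
\begin{proof}
Assume $K_1\eps_0\le1$, so that the constants below do not depend on $K_1$. All derivatives of $\Psi$ of orders one to three are $\cO(w)$. Also, $\cH$ and its $x$-derivatives vanish at $p=0$. Expanding around $(\phi_t,p_t)$ and using \eqref{ham}, \eqref{ric} and \eqref{lyap}, we get
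\begin{equation}\label{hj}
\partial_t\Psi+\cH(x,\nabla\Psi)=-\tfrac12\eps w|z|^2+\cO\bigl(w|z|^2(\eps^2+|z|)\bigr).
\end{equation}
Write the logarithm of the ratio of the two values of $u^{\eps,w}$ as $\partial_t\Psi+\nabla\Psi\cdot\xi_n+\mathcal R$. Let $D^2\Psi$ be the Hessian in $(t,x)$. By Taylor's formula and (M3),
\begin{align*}
\mathcal R={}&h\Bigl[\tfrac12D^2\Psi[(1,\xi_n),(1,\xi_n)]+\dot p\cdot\Theta(\xi_n-m_n)-J+\tfrac12\tr(\Sigma Q)-K_1\eps w\Bigr]\\
&+\cO\bigl(h^2w(1+|\xi_n|)^3\bigr).
\end{align*}
Since also $|\mathcal R|\le C(1+|\xi_n|)$, (M1) allows us to replace $e^{\mathcal R}$ by $1+\mathcal R$, at a cost of $\cO(h^2w)$ in expectation.

Now apply (M2) at $\nabla\Psi$. Its remainder vanishes at $p=0$, and so is $\cO(h^2w)$. Its term of order $h$ is
$$h\bigl[\cH_1(\phi,p)+\dot p\cdot\Theta m_n+\cO(w|z|)\bigr].$$
Under the law tilted by $e^{\nabla\Psi\cdot\xi_n}$, the mean and covariance of $\xi_n$ are $\dot\phi$ and $\Sigma_t$, up to $\cO(|z|+h)$. At $z=0$ we have $\nabla^2\Psi=-Q+\eps R$ and
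$$D^2\Psi[(1,\dot\phi),(1,\dot\phi)]=\frac{d^2}{dt^2}\Psi(t,\phi_t)-p\cdot\ddot\phi=\dot p\cdot\dot\phi .$$
The two terms containing $m_n$ cancel, and so do the two traces. The remaining leading terms cancel by the definition of $J$. Together with \eqref{hj}, this gives
$$
\log\frac{\E_nu^{\eps,w}(t+h,Y_{n+1},m_{n+1})}{u^{\eps,w}(t,Y_n,m_n)}
=-\eps w\bigl(\tfrac12|z|^2+K_1h\bigr)+\cO\bigl(w(\eps^2|z|^2+h|\eps|)\bigr).
$$
Choose $K_1$ large and then $\eps_0$ small.
\end{proof}

We now attach a weight to each possible time $k$ at which the process passes $\phi_S$. Fix $\eps>0$, put $\delta=\eps^2$, and let $r<\min(r_0,\delta/2)$. For $k\ge N'$, let $n_k=k-N'$ and
$$
\sigma_k=\min\{n\ge n_k:|Y_n-\phi_S|\le2\delta\},\qquad\nu_k=\min\{n\ge n_k:|Y_n-\phi(t_n^k)|>\delta\}.
$$
Note that $\sigma_k\wedge\nu_k\le k$. Let $\mathcal G_k=\{Y_{n_k}\in B_r(a),\ \sigma_k<\nu_k\wedge\tau\}$. On this event, \eqref{inj} gives $S-C\delta\le t^k_{\sigma_k}\le S$. Define
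\begin{align*}
\omega_k^+&=\dot U_S\sqrt{\frac h{2\pi}}\exp\Bigl(-\frac{\bigl(U(Y_{\sigma_k})-U(\phi(t^k_{\sigma_k}))\bigr)^2}{2h}\Bigr)\mathbf 1_{\mathcal G_k}\mathbf 1\{\tau\le\sigma_k+2N\},\\
\omega_k^-&=\omega_k^+\,\mathbf 1\{Y_n\notin B_{r_0}(a)\text{ for }\sigma_k\le n<\tau\}.
\end{align*}
Both vanish unless $k-N'<\tau\le k+2N$.

\begin{lemma}\label{weights}
Given $\iota>0$, we can choose $S,\eps,r,\delta'$, in this order, so that for small $h$:
\begin{enumerate}
\item $(1-\iota)\varrho\le\E_{n_k}\omega_k^\pm\le(1+\iota)\varrho$ on the event $\{\tau>n_k,\ Y_{n_k}\in B_r(a)\}$;
\item $\sum_k\omega_k^-\le1+\iota$ always;
\item $\sum_k\omega_k^+\ge1-\iota$ if $5N\le\tau<\infty$ and the exit is $\delta'$-regular.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.} On $\mathcal G_k$, write $x=Y_{\sigma_k}$ and $t=t^k_{\sigma_k}$. Take $S$ so large that $\phi_S\in B_{\rho/2}(s)$ and $U_S^2$ is less than the constant $c$ of Lemma \ref{saddle}. For small $\delta$, that lemma applies from time $\sigma_k$, and its additive error is of lower order. Since $\Phi(-y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$ as $y\to\infty$,
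\begin{equation}\label{cond}
\E_{\sigma_k}\omega_k^\pm=\frac{h\dot U_S}{2\pi|U_S|}\,e^{\theta_\pm}\,\mathcal E\,\mathbf 1_{\mathcal G_k},\qquad
\mathcal E=\exp\Bigl(-\frac{U(x)^2+(U(x)-U_t)^2}{2h}\Bigr),
\end{equation}
where $|\theta_\pm|\le K|U_S|+C\delta+o(1)$.

Let $u^\pm=u^{\pm\eps,w}$ with the exponential weight, and let $\Psi^\pm$ be their phases. Lemma \ref{coord} and the values of $Q_S$ and $R_S$ give
$$
\Psi^\pm(t,x)+\tfrac12U(x)^2+\tfrac12(U(x)-U_t)^2=\pm\tfrac12\eps|z|^2+\cO(\delta|z|^2).
$$
As $\delta=\eps^2$, it follows that at time $\sigma_k$, on $\mathcal G_k$,
\begin{equation}\label{sand}
e^{-C\delta}u^-\le\mathcal E\le e^{C\delta}u^+ .
\end{equation}
Evaluate $u^\pm$ along $(t_n^k,Y_n,m_n)$ for $n_k\le n\le\sigma_k\wedge\nu_k$. By Lemma \ref{beam}, $u^+$ is a supermartingale and $u^-$ is a submartingale. The initial time is at most $S-h^{-1/2}$, where $w=o(h)$. So both start at
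\begin{equation}\label{start}
\exp\Bigl(-\frac Vh+\int_{-\infty}^S\bigl(J-\tfrac12\tr(\Sigma Q)\bigr)+\cO(\eps)+o(1)\Bigr).
\end{equation}

For the lower bound we must discard the contribution of $\{\nu_k\le\sigma_k\}$ to the mean of $u^-$. Let $u^0=u^{\eps,1}$. This is also a supermartingale, and its initial value is at most $\exp(-V/h+C\eps r^2/h+Ch^{-1/2})$. At time $\nu_k$ we have $|z|\ge\delta$, so $u^-\le e^{-c\eps\delta^2/h}u^0$. If $r/\delta$ is small, the contribution is therefore $o(e^{-V/h})$. The event $\{\tau\le\sigma_k<\nu_k\}$ requires a step with $h\Xi_n\ge c$. It is negligible, while $u^-\le e^{C/h}$, so it can be discarded too.

Optional stopping and \eqref{sand} now show that $\E_{n_k}[\mathcal E\mathbf 1_{\mathcal G_k}]$ has the form \eqref{start}. By \eqref{cond},
$$
\Bigl|\log\frac{\E_{n_k}\omega_k^\pm}\varrho\Bigr|\le\Bigl|\log\frac{\kappa_S}\kappa\Bigr|+\int_S^\infty|J|+K|U_S|+C\eps+o(1).
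$$
By Lemma \ref{riccati}, this is small when $S$ is large and then $\eps$ is small.

\textit{2.} Suppose that $\omega_k^-$ and $\omega_{k'}^-$ are positive, with $n_k\le n_{k'}$. Then $Y_{n_{k'}}\in B_{r_0}(a)$ and $n_{k'}<\tau$, which forces $n_{k'}<\sigma_k$. Hence $\sigma_{k'}=\sigma_k$. All nonzero terms thus have the same arrival time $\sigma$. On $[S-C\delta,S]$, the values $U(\phi(t^k_\sigma))$ for consecutive $k$ differ by $h\dot U_S(1+\cO(\delta))$. The sum is therefore bounded by a Riemann sum for a Gaussian density of variance $h$, and is at most $1+C\delta+o(1)$.

\textit{3.} Let $k_0$ be the index in the definition of a regular exit, and let $\sigma=\sigma_{k_0}\le k_0$. There is $t_*$ with $U_{t_*}=U(Y_\sigma)$ and $|t_*-t_\sigma^{k_0}|\le C_0\delta'$. Take $\delta'$ much smaller than $r$. For every $k$ with $|k-k_0|h\le2C_0\delta'$, we then have $Y_{n_k}\in B_r(a)$, $\sigma_k=\sigma<\nu_k$ and $\sigma<\tau\le\sigma+2N$. The times $t_\sigma^k$ for these $k$ cover the grid in a fixed neighborhood of $t_*$. The corresponding Riemann sum is at least $1-C\delta-o(1)$.
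\end{proof}

\subsection{Proof of Theorem \ref{main}, SGD Case}\label{secproof}
\begin{proof}
\textit{1. Admissibility.} Put
$$Y_n=\chi_n+\zeta_n(I-\zeta_n)^{-1}(\chi_n-\chi_{n-1}).$$
Since $H_\gamma$ is bounded after the cutoff and $\bar\zeta<1$, we have $|\chi_n-\chi_{n-1}|\le Ch_n$. Fix $k$, and put $(h,\zeta,\Theta)=(h_k,\zeta_k,\Theta_k)$, $N_k=\lceil h_k^{-5}\rceil$ and $m_n=(\chi_n-\chi_{n-1})/h$. For $|n-k|\le20N_k$, (A1) gives $|h_n-h|+|\zeta_n-\zeta|\le Ch^3$. Substituting into \eqref{hb}, or into its Nesterov version, we find
$$
\xi_n=H_{\gamma(n)}(Y_n-h\Theta m_n)+\cO(h^2),\qquad m_{n+1}=\zeta m_n+(I-\zeta)\xi_n+\cO(h^2).
$$
Let $X$ be the linear interpolation of $\chi$. On this window the iteration agrees with an admissible process with $\cH_1=0$ and rate $\varrho_k$, obtained by freezing the schedule after the window.

Fix $\iota$ and choose constants as in Lemma \ref{weights}. Define $\omega_k^\pm$ using $h_k$, and regularity using $h_\tau$. Lemma \ref{apriori} and part 1 of Lemma \ref{weights} will be applied within single windows. Parts 2 and 3 of Lemma \ref{weights} remain true, because the variation of $h$ moves the times $t_n^k$ by only $\cO(h^{3/2})$.

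\textit{2. Counting escapes.} Let $q_n=\PP(\tau>n)$, with $q_n=1$ for $n<0$, and let $\mathsf S_n=\sum_{k<n}\varrho_kq_k$. From here on, $o(1)$ refers to $\sup h_n\to0$. Since $\varrho_k$ is exponentially small in $1/h_k$,
\begin{equation}\label{window}
\sup_n\sum_{k:\,|k-n|\le10N_k}\varrho_k=o(1).
\end{equation}
Taking $n=\tau$ and then expectations gives
\begin{equation}\label{shift}
\sum_k\varrho_k(q_{k-5N_k}-q_k)=o(1).
\end{equation}
For $k\ge5N_k$, estimate \eqref{near}, applied from time $k-5N_k$, yields
$$
q_k-o(1)\,q_{k-5N_k}\le\PP(\tau>n_k,\ Y_{n_k}\in B_r(a))\le q_{k-5N_k}.
$$
Let $\mathcal K_n^-$ be the set of $k\ge5N_k$ with $k+2N_k\le n$. Let $\mathcal K_n^+$ be the set of $k\ge5N_k$ with $k-N_k\le n$. By part 1 of Lemma \ref{weights}, \eqref{window} and \eqref{shift},
\begin{equation}\label{count}
\E\sum_{k\in\mathcal K_n^\pm}\omega_k^\pm=(1+\cO(\iota))\mathsf S_n+o(1),
\end{equation}
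with an absolute constant in $\cO(\iota)$.

By part 2 of Lemma \ref{weights}, the sum with the minus sign is at most $(1+\iota)\mathbf 1\{\tau\le n\}$. Hence
$$\mathsf S_n\le(1+\cO(\iota))(1-q_n)+o(1),$$
and in particular $\mathsf S_\infty\le2$.

For the reverse bound, (F) and (T) show that an exit at a time $k<10N_k$ has probability $o(1)$. By \eqref{irreg} and \eqref{shift}, a later irregular exit has probability at most
$$\sum_ke^{-(V+c)/h_k}q_{k-5N_k}=o(1)(\mathsf S_\infty+1)=o(1).$$
On the rest of $\{\tau\le n\}$, part 3 of Lemma \ref{weights} shows that the sum with the plus sign in \eqref{count} is at least $1-\iota$. Since $\iota$ is arbitrary, we conclude that
\begin{equation}\label{balance}
1-q_n=\mathsf S_n+\epsilon_n,\qquad\sup_n|\epsilon_n|=o(1).
\end{equation}

\textit{3. Conclusion.} By \eqref{balance},
$$1-\mathsf S_{n+1}=(1-\varrho_n)(1-\mathsf S_n)+\varrho_n\epsilon_n .$$
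By induction, $|1-\mathsf S_n-\prod_{k<n}(1-\varrho_k)|\le\sup_k|\epsilon_k|$. Since $\sup_k\varrho_k\to0$, this proves \eqref{law}.

Next, $\mathsf S_\infty=\E\sum_{k<\tau}\varrho_k$ is finite. If $\sum\varrho_k=\infty$, then $\tau<\infty$ almost surely, and \eqref{balance} gives $\mathsf S_\infty=1+o(1)$. For constant schedules this is the formula for $\E\tau$.

Finally, suppose that $\sum\varrho_k<\infty$. If the process has survived and lies in a small ball $B_r(a)$ at time $n$, then by (T) and \eqref{near} the same holds at time $n+N_n$ with probability at least $1/2$. So it holds with positive probability at arbitrarily large times. Choose such a time $n$ with $\sum_{k\ge n}\varrho_k\le1$. The proof of \eqref{law} applies from time $n$ and shows that $\PP(\tau=\infty)>0$. Since $\varrho_n$ is comparable to $h_ne^{-V/h_n}$, this proves \eqref{criterion}.
\end{proof}

\section{SDE Escape Law}\label{secsde}
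The diffusion \eqref{sde}, observed at multiples of $h$, is also admissible. We verify this and then recover the formula of \cite{BR1}.

\subsection{Proof of Theorem \ref{main}, SDE Case}
\begin{proof}
Take $Y_n=X_{nh}$, $m_n=0$, $\zeta=\Theta=0$ and $\tau=\lceil\tau_D/h\rceil$. Given $Y_n=x$, the process $\xi(u)=(X_{(n+u)h}-x)/h$ solves
$$d\xi=(\bar H+hb)(x+h\xi)\,du+\sigma(x+h\xi)\,d\tilde W_u,\qquad0\le u\le1,$$
for a Brownian motion $\tilde W$. The coefficients are bounded, so (M1) holds. For $p$ in a bounded subset of $\mathbb C^d$, It\^o's formula shows that $M(u,p)=\E_ne^{p\cdot\xi(u)}$ satisfies
$$\partial_uM=(\cH+h\,p\cdot b)M+h\,\cH_x\cdot\nabla_pM+\cO(h^2),$$
with coefficients evaluated at $x$. Thus $M=e^{u\cH}+\cO(h)$, and Cauchy's estimate gives $\nabla_pM=u\cH_pe^{u\cH}+\cO(h)$. Substituting this back and using Cauchy's estimate again, we obtain (M2) with
$$\cH_1=p\cdot b+\tfrac12\cH_x\cdot\cH_p .$$
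By \eqref{ham}, $J_t=p_t\cdot b(\phi_t)$. Steps 2 and 3 of Section \ref{secproof} use only admissibility. They give $\varrho\,\E\tau\to1$ and the exponential limit law. Since $|h\tau-\tau_D|\le h$, the result follows.
\end{proof}

\subsection{Smooth Quasipotentials}
The next statement holds for either Hamiltonian.

\begin{proposition}\label{br}
Assume (A1), (A2) and part (i) of (A3). Suppose that a smooth function $\mathcal V$ solves $\cH(x,\nabla\mathcal V)=0$ near the closure of $\phi(\R)$, that $p=\nabla\mathcal V(\phi)$, and that $\nabla^2\mathcal V$ is invertible at $a$ and $s$. Then part (ii) of (A3) holds, and
$$
\kappa=\frac\lambda{2\pi}\sqrt{\frac{|\det\nabla^2\mathcal V(a)|}{|\det\nabla^2\mathcal V(s)|}}\exp\Bigl(-\int_\R F_t\,dt\Bigr),\qquad F_t=\tr A_t+\tfrac12\tr\bigl(\Sigma_t\nabla^2\mathcal V(\phi_t)\bigr).
$$
\end{proposition}
\begin{proof}
Write $\mathcal V''=\nabla^2\mathcal V$. The graph of $\nabla\mathcal V$ is invariant, so $(z,\mathcal V''z)$ solves \eqref{lin} whenever $\dot z=(A+\Sigma\mathcal V'')z$. Differentiating $\cH(x,\nabla\mathcal V)=0$ twice at $a$ or $s$ gives
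$$A+\Sigma\mathcal V''=-(\mathcal V'')^{-1}A^T\mathcal V''$$
at those points. At $a$, this shows that these solutions form $E^-$. At $s$, it shows that only a one-dimensional space of them is bounded at $+\infty$. This is part (ii). Taking traces shows that $F_t$ decays exponentially at both ends.

Since $P^-=\mathcal V''Z^-$, Liouville's formula turns \eqref{det} into
$$
\exp\Bigl(-\int_{-\infty}^S\tr(\Sigma Q)\Bigr)=\frac{|\det\mathcal V''(a)|}{|\det(\mathcal V''(\phi_S)+Q_S)|}\exp\Bigl(-2\int_{-\infty}^SF\Bigr).
$$
The matrix $\mathcal V''+\nabla^2(U^2/2)$ annihilates $\dot\phi_S\ne0$. Its limit $\mathcal V''(s)+ee^T$ is therefore singular, so $e^T\mathcal V''(s)^{-1}e=-1$. As $Q_S\to2ee^T$, the denominator tends to $|\det\mathcal V''(s)|$. Now use \eqref{kS} and $\dot U_S/|U_S|\to\lambda$.
\end{proof}

For example, let $\Sigma=2I$, $b=0$ and $\bar H=-\nabla\mathcal V+\ell$ with $\ell\cdot\nabla\mathcal V=0$. Then $F_t=\operatorname{div}\ell(\phi_t)$, and under the hypotheses of Proposition \ref{br},
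$$
\E\tau_D\sim\frac{2\pi}\lambda\sqrt{\frac{|\det\nabla^2\mathcal V(s)|}{|\det\nabla^2\mathcal V(a)|}}\exp\Bigl(\int_\R\operatorname{div}\ell(\phi_t)\,dt\Bigr)e^{(\mathcal V(s)-\mathcal V(a))/h}.
$$
This is the formula of Bouchet and Reygner \cite{BR1}. The Gibbs case is $\operatorname{div}\ell=0$. Formula \eqref{kappa} continues to apply when no smooth $\mathcal V$ exists.

\section{Examples and Nondegeneracy}\label{secex}
We first show that momentum can speed up escape, slow it down, or have no asymptotic effect.

\begin{proposition}\label{oned}
Let $d=1$ and $H_\gamma=-f'+\sigma\gamma$, where $\sigma$ is smooth and positive, and $\gamma$ is bounded with mean $0$ and variance $1$. Assume (A1) and (A2), with $D$ an interval and $a<s$, and suppose that $f'/\sigma<\operatorname{ess\,sup}\gamma$ on $[a,s]$. Put $\Lambda(q)=\log\E e^{q\gamma}$. For $x\in(a,s)$, let $q(x)$ be the positive root of $\Lambda(q)=qf'(x)/\sigma(x)$. Suppose that every path from $a$ to the left end of $D$ has action greater than $\int_a^sq/\sigma$. Then (A3) holds, and
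$$
V=\int_a^s\frac q\sigma\,dx,\qquad\int_\R\dot p\,\dot\phi\,dt=-\int_a^s\bigl(q\Lambda'(q)-\Lambda(q)\bigr)\frac{\sigma'}\sigma\,dx .
$$
\end{proposition}
\begin{proof}
The function $\Lambda(q)/q$ is smooth, vanishes at $0$ and has positive derivative. So $q$ extends smoothly to $[a,s]$ and vanishes at both ends. Put $p(x)=q/\sigma$ on $[a,s]$ and $p(x)=0$ elsewhere. Then $\cH(x,p(x))=0$, so $L(x,u)\ge p(x)u$, with equality only for $u=\cH_p(x,p(x))$. This is a Lipschitz vector field that vanishes at $a$ and $s$ and is positive between them. Part (i) of (A3) and the value of $V$ follow. Part (ii) holds because $\dim E^-=1$. Finally, $\dot\phi=\sigma(\Lambda'(q)-\Lambda(q)/q)$, so
$$\dot\phi\,dp=\bigl(\Lambda'(q)-\Lambda(q)/q\bigr)\,dq-\bigl(q\Lambda'(q)-\Lambda(q)\bigr)\frac{\sigma'}\sigma\,dx .$$
The first term integrates to zero, since $q(a)=q(s)$.
\end{proof}

By strict convexity, $q\Lambda'(q)-\Lambda(q)>0$ for $q>0$. So by \eqref{ratio}, momentum delays escape when the noise increases from the minimum to the saddle, and hastens it when the noise decreases. The limiting ratio of mean times is exponential in $\zeta/(1-\zeta)$. For constant $\sigma$ it equals one.

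This example also shows why the SGD case cannot be deduced from the SD\-E case. If $\gamma=\pm1$, then $\Lambda(q)<q^2/2$, so $V>\int_a^s2f'/\sigma^2$. The right side is the diffusion's action from $a$ to $s$. The diffusion therefore escapes exponentially faster, whatever the correction $b$.

In higher dimensions, an arbitrarily small change of the noise makes a minimizing orbit unique and nondegenerate.

\begin{proposition}\label{dense}
Assume (A1) and (A2), and suppose that $\cH_{pp}$ is positive definite for $x\in\bar D$. Let $(\phi,p)$ be a solution of \eqref{ham} from $(a,0)$ to $(s,0)$ such that $\phi$ lies in $D$ and minimizes $\cI$ over $\cP$. Then there is a bounded smooth $g\ge0$ such that, for every small $\eps>0$, (A3) holds after the centered noise is multiplied by $\theta=1-\eps g$.
\end{proposition}
\begin{proof}
Since $p\ne0$ and $\cH(\phi,p)=\cH(\phi,0)=0$, strict convexity gives $p\cdot\bar H(\phi)<0<p\cdot\dot\phi$. So the action accumulated along $\phi$ is strictly increasing. By minimality, $\phi$ is an injective immersion that avoids $a$ and $s$. Let $\mathcal C=\phi(\R)\cup\{a,s\}$. Choose $g$ with zero set $\mathcal C$, and with Hessian of rank $d-1$ along some arc of $\phi$.

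The new Hamiltonian is $(1-\theta)p\cdot\bar H+\cH(x,\theta p)$. It still has the orbit $(\phi,p)$, with action $V$. By convexity, the new Lagrangian satisfies
$$L\bigl(x,\bar H+(u-\bar H)/\theta\bigr)\ge L(x,u)/\theta .$$
Suppose that $\psi\in\cP$ has new action at most $V$. Then it minimizes $\cI$, and it is a flow line whenever it is off $\mathcal C$. On reaching a point of $\mathcal C$, it must have spent the same action as $\phi$ spends to reach that point. Otherwise, splicing the two paths there would give action below $V$.

An arc of $\psi$ off $\mathcal C$ cannot start at $a$, nor at $s$ at a finite time. So it starts at some $\phi_t$, having spent less than $V$. It costs nothing, and hence must end at $\phi_t$ again. This is impossible, because $f$ strictly decreases along it. Therefore $\psi$ stays in $\mathcal C$. Where $\psi=\phi\circ\vartheta$, equality of the accumulated actions gives $L(\psi,\dot\psi)=p_\vartheta\cdot\dot\psi$. This forces $\dot\psi=\cH_p(\psi,p_\vartheta)$, that is, $\dot\vartheta=1$. Part (i) follows.

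For part (ii), the original second variation
$$\int_\R\bigl[(\dot z-Az)^T\Sigma_t^{-1}(\dot z-Az)-z^TGz\bigr]dt$$
is nonnegative for compactly supported $z$, and hence for exponentially decaying $z$ and $\dot z$. The perturbation leaves $A_t$ and $\Sigma_t$ unchanged and adds
$$\eps\int_\R p\cdot(\dot\phi-\bar H(\phi))\,z^T\nabla^2g(\phi)z\,dt\ge0 .$$
For a bounded solution of the new system \eqref{lin}, the total vanishes by integration by parts. Thus $z=\beta_t\dot\phi$ on the chosen arc, and there $\pi=\beta\dot p+\dot\beta\,\Sigma_t^{-1}\dot\phi$. The symplectic product with $(\dot\phi,\dot p)$ is zero, so $\dot\beta\,\dot\phi^T\Sigma_t^{-1}\dot\phi=0$. Hence $\beta$ is constant, and the solution is a multiple of $(\dot\phi,\dot p)$.
\end{proof}

\section{Conclusion}
At equal small effective learning rates, SGD with and without momentum have the same limiting flow and the same escape exponent. Their mean escape times nevertheless differ by the explicit factor \eqref{ratio}. The same argument gives the exact condition for a slowly varying schedule to escape, and an Eyring--Kramers law for diffusions with no Gibbs structure.

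We have not given a rate for the error $o(1)$. The SGD result also assumes bounded noise and momentum bounded away from one. Degenerate escape paths, for which the prefactor is expected to contain a different power of $h$, are not covered.

\end{document}
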